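# Nerve theorems for trajectories of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial threshold-linear network (CTLN) is a nonlinear firing rate model defined by a directed graph. Egas Santander et al. showed that the nerve of a directional cover of the graph constrains the fixed points. Their simulations suggested that the nerve also dictates the route taken by the activity, and they asked for theorems to that effect. We prove two such theorems, for networks of $n$ neurons made of identical components of bounded in-degree joined by identical links. Both hold for all legal parameters, provided the initial activity is strong enough to engage the global inhibition. The first concerns any graded nerve, with feedforward links and otherwise arbitrary components of depth at least $C\log n$. Activity started in one component then obeys a *plurality rule*: at each step, only the components receiving the most edges from the current set can transmit. The order $\log n$ is optimal. The second concerns square grids and allows arbitrary feedback. Activity started on the diagonal never gets farther than $C\log n$ from the "hopscotch" path along it. Under further graphical conditions, which include covers that violate the splitting condition, we prove that the activity completes its route.

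## 1 Introduction

Let $G$ be a simple directed graph on $n\ge2$ vertices, called neurons. The combinatorial threshold-linear network of $G$, introduced in [2], is the system

$$\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^nW_{ij}x_j+\theta\Big]_+,\qquad i=1,\dots,n,\tag{1}$$

where $[\cdot]_+=\max\{0,\cdot\}$ and

$$W_{ij}=\begin{cases}0&\text{if } i=j,\\-1+\varepsilon&\text{if } j\to i,\\-1-\delta&\text{otherwise.}\end{cases}\tag{2}$$

The parameters are *legal* if $\theta>0$, $\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. We fix arbitrary legal parameters throughout.

Egas Santander, Ebli, Patania, Sanderson, Burtscher, Morrison and Curto [1] proposed to study a large CTLN by splitting its neurons into components, with adjacent components forming *directional graphs*. Collapsing each component to a vertex gives a smaller graph, the *nerve*. Their nerve theorems restrict the fixed points. If the nerve is acyclic, for instance, every fixed point is supported over its sinks. Such a statement does not say which sink is reached, or which way the activity turns at a fork.

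The simulations in [1, Section 5.2] show much more. On a grid-shaped nerve the activity plays *hopscotch*. It passes from a vertex to both of its out-neighbors, then to their common out-neighbor, and so on down a diagonal. The same route appears for different components. It even appears when back edges violate the *splitting condition*, so that the fixed point theorems fail. The authors leave it open how to turn these observations into nerve theorems about the dynamics.

In this paper we identify a combinatorial rule behind the hopscotch and prove that trajectories obey it. For a set $S$ of vertices of the nerve, let $P(S)$ consist of the out-neighbors of $S$ that receive the largest number of edges from $S$. Iterating $P$ gives the *plurality walk*. On the grid, this walk is the hopscotch.

We consider networks with identical components and identical links. Initial states are *ignited* (Definition 2.2), as is a single neuron at rate $\theta$. Below, $C$ depends only on $\varepsilon$ and $\delta$.

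- **Plurality (Theorem 4.4).** Suppose the nerve is graded, the links are feedforward, and the components have in-degree at most $\Delta$ and depth at least $C\Delta\log n$. If the activity starts in one component, then no component outside the plurality walk ever emits any output. The wiring inside the components is otherwise arbitrary. Certain walks on nerves with cycles are also covered, and the order $\log n$ cannot be improved (Proposition 5.6).

- **Grids (Theorem 4.5).** Suppose the nerve is a square grid and $G$ has in-degree at most $\Delta$, with arbitrary components and back edges. If the activity starts on the diagonal, then every neuron at distance at least $C\Delta\log n$ from the hopscotch stays exactly at zero. By contrast, a linear network spreads over a width of order $\sqrt\ell$ after $\ell$ levels.

- **Traversal (Theorems 5.3 and 5.5).** For components that are *cascades*, a terminating walk in the first theorem is completed, and this persists under small perturbations of the initial state. On the square grid, the hopscotch from the corner is completed for a family of covers with back edges.

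The first two results say where the activity can go. They cannot also force it to move, because arbitrary components may trap it. Both concern large networks: the constants are too big to say anything about the twenty-vertex grid drawn in [1].

Most rigorous work on domination and directional graphs concerns fixed points [1, 3, 4, 5]. Results on trajectories include convergence for symmetric networks [6] and periodic solutions for special networks [7]. The closest earlier work is Lienkaemper's thesis [8]. It bounds the total activity, derives dynamical consequences of domination between two neurons, and proves that all trajectories converge when $G$ is acyclic. Our arguments compare entire subnetworks, and they determine the route as well as the destination. The map $P$ is a relative of the discrete-time $k$-cap process [9], whose localization on geometric random graphs was proved by Reid and Vempala [10]. There the selection of winners is part of the definition of the model, whereas here it must be derived from (1).

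Section 2 collects terminology and two basic estimates. Section 3 proves an exclusion principle for dominated subnetworks. In Section 4 we state and prove the nerve theorems. Section 5 treats traversal and sharpness.

## 2 Preliminaries

### 2.1 Graph theory terminology

Graphs are finite, directed and without loops. The *distance* from a set $X$ to a vertex $i$ is the length of a shortest directed path from $X$ to $i$, or $\infty$ if there is none. A graph is *oriented* if it has no bidirectional edges. It is *graded* if its vertices have integer levels and every edge raises the level by one. It has *uniform in-degree* if all its in-degrees are equal. A *target* of a set $\omega$ is a vertex outside $\omega$ that receives an edge from every vertex of $\omega$.

Following [3], $k$ *graphically dominates* $j\in\sigma$ with respect to $\sigma$ if three conditions hold: $j\to k$; every $i\in\sigma\setminus\{j,k\}$ with $i\to j$ has $i\to k$; and $k\not\to j$ in case $k\in\sigma$. A graph with vertex partition $\omega\,\dot\cup\,\tau$ is *directional*, with direction $\omega\to\tau$, if every $\sigma$ meeting $\omega$ contains a vertex of $\omega$ that is dominated with respect to $\sigma$.

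Let $\mathcal N$ be an oriented graph, and partition $V_G$ into components $\nu_v$, $v\in V_{\mathcal N}$. Suppose that $G|_{\nu_u\cup\nu_v}$ has direction $\nu_u\to\nu_v$ for each edge $u\to v$ of $\mathcal N$, and that no other pairs of components are joined. Then $\mathcal N$ is the *nerve*, and $\pi:V_G\to V_{\mathcal N}$ denotes the quotient map. This is a *directional cover* in the sense of [1] if it also satisfies the *splitting condition*: whenever $u$ has at least two out-neighbors, their components send no edges back to $\nu_u$. Otherwise it is a *weak* cover.

### 2.2 Background on the dynamics of CTLNs

Put $\alpha=1+\delta$ and $\beta=\varepsilon+\delta$, so that $\beta<\alpha$. Let $B$ be the nonnegative matrix with $B_{ii}=\alpha$, with $B_{ij}=\beta$ if $j\to i$, and with zeros elsewhere. Then $W=B-\alpha\mathbf 1\mathbf 1^T$. For a state $x\ge0$ define

$$h=\alpha\sum_ix_i-\theta,\qquad y=Bx-h\mathbf 1,\qquad r=[y]_+,\qquad \kappa=\alpha\sum_ir_i-\theta.\tag{3}$$

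Thus $y=Wx+\theta\mathbf 1$, and $y_i\le\theta$ because $W\le0$. Along a solution,

$$\dot x=-x+r,\qquad \dot h=-h+\kappa,\qquad \dot y=-y+Br-\kappa\mathbf 1.\tag{4}$$

The last equation is the usual input form of a rate model [11]. We also have

$$x(t)=e^{-t}x(0)+\int_0^te^{-(t-t')}r(t')\,dt'.\tag{5}$$

In particular, solutions are nonnegative and bounded.

Neuron $i$ *fires* at time $t$ if $y_i(t)>0$. It *stops firing* if it does not fire after some time. It is *silent* if $x_i(0)=0$ and it never fires, so that $x_i\equiv0$. The letters $C,C_0,c$ denote positive constants depending only on $\varepsilon$ and $\delta$.

We use the standard comparison argument for cooperative systems [12] in the following form.

**Lemma 2.1 (maximum principle).** *Let $f_1,\dots,f_k$ be locally Lipschitz on $[t_0,\infty)$, with $f_i(t_0)\le0$. Suppose there is $A\ge0$ such that, for almost every $t$, $f_i>0$ implies $\dot f_i\le A\max_jf_j$. Then all $f_i\le0$ on $[t_0,\infty)$.*

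*Proof.* The function $f=\max\{0,f_1,\dots,f_k\}$ vanishes at $t_0$ and satisfies $\dot f\le Af$ almost everywhere. Apply Gronwall's inequality. ∎

**Definition 2.2 (ignited state).** Put $h_0=\delta\theta/(\alpha n)$. A state $x\ge0$ is *ignited* if $h\ge h_0$ and $\kappa\ge0$.

A state with one nonzero coordinate $x_j\ge(\theta+h_0)/\alpha$ is ignited, since then $r_j=\theta$. This includes $x_j=\theta$. Exact silence requires some lower bound of this kind. If $\sum_ix_i<\theta/\alpha$, as for the weaker seed $x_1(0)=0.5$ used in [1], then $h<0$ and every neuron fires initially.

**Lemma 2.3 (accumulated inhibition).** *A solution that starts ignited remains ignited. Moreover, if $M=\max_ir_i$ and $\gamma=\kappa/M\ge0$, then*

$$\exp\Big(-\int_{t_0}^t\gamma\Big)\le\alpha n\,e^{-\delta(t-t_0)}\qquad(0\le t_0\le t).\tag{6}$$

*Proof.* Since $r_i\ge\alpha x_i-h$,
$$\dot h=\alpha\sum_i(r_i-x_i)\ge\delta\theta-(\alpha n-\delta)h,$$
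which is positive when $h\le h_0$. Hence $h(0)\ge h_0$ implies $h(t)>h_0$ for $t>0$, whatever the sign of $\kappa$.

For almost every $t$,
$$\dot\kappa=\alpha\sum_{i:\,y_i>0}\big((Br)_i-r_i-\kappa\big),$$
which is nonnegative when $\kappa<0$. Lemma 2.1, applied to $-\kappa$, gives $\kappa\ge0$.

It follows that $\theta/(\alpha n)\le M\le\theta$. For almost every $t$ we have $\dot M=\dot y_i$ for a maximizing $i$, so $\dot M\ge\delta M-\kappa$. Divide by $M$ and integrate to obtain (6). ∎

Note that $\kappa\ge0$ means $\sum_ir_i\ge\theta/\alpha$. So along an ignited solution, some neuron is firing at every moment.

## 3 Domination of subnetworks

Suppose that a subnetwork has a copy elsewhere in $G$ which is more active by a fixed factor. By (4), both lose the same amount $\kappa$ to inhibition, and this costs the weaker one a larger fraction of its drive. Inequality (6) shows that the resulting disadvantage grows exponentially, up to a single factor of $\alpha n$. Influence spreads at bounded speed, so the weaker copy can fire only near the places where it is fed.

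**Definition 3.1 (dominated set).** Let $U\subseteq V_G$ and $K\ge1$. We say that $U$ is *$K$-dominated* along a solution if there is a map $i\mapsto i^*$ from $U$ to $V_G$ such that:

1. for each $i\in U$, the map sends the in-neighbors of $i$ in $U$ injectively to in-neighbors of $i^*$;
2. the gaps $g_i=y_{i^*}-y_i$ satisfy $r_i(t)\le Kg_i(t)$ for all $i\in U$ and $t\ge0$.

**Theorem 3.2 (exclusion).** *Let $U$ be $K$-dominated along an ignited solution with $x_i(0)=0$ for $i\in U$. Suppose $G|_U$ has in-degree at most $\Delta$, where $1\le\Delta\le n$. Write $\operatorname{dist}(i)$ for the distance from $V_G\setminus U$ to $i$.*

*(a) If $\operatorname{dist}(i)\ge C_0\Delta\log(nK)$, then $y_i(t)\le-h_0/2$ for all $t\ge0$. In particular, $i$ is silent.*

*(b) If every neuron outside $U$ with an edge into $U$ stops firing, then so does every neuron of $U$.*

*Proof.* Put $\Lambda=\delta+e\beta\Delta$. For $j\in U$ write $\nabla r_j=r_{j^*}-r_j$. Since $g_j\ge0$, we have $\nabla r_j\ge0$, and $\nabla r_j=g_j$ whenever $j$ fires.

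(a) Fix $t_0\ge0$ and $\psi_0\ge0$. For $t\ge t_0$ and $i\in U$, set
$$\psi(t)=\psi_0\exp\Big(-\int_{t_0}^t\gamma\Big),\qquad \varphi_i(t)=\theta e^{\Lambda(t-t_0)+1-\operatorname{dist}(i)},\qquad f_i=y_i-\psi g_i-\varphi_i.$$
We claim that if all $f_i(t_0)\le0$, then all $f_i$ remain nonpositive.

Suppose that $f_i>0$ at some time. Since $y_i\le\theta$, this forces $\operatorname{dist}(i)\ge2$, so all in-neighbors of $i$ lie in $U$. By (4) and condition 1,
$$\dot g_i\ge-g_i+\sum_jB_{ij}\nabla r_j.$$
Also $\psi g_i<y_i\le M$, so $\gamma\psi g_i\le\kappa$. Therefore
$$\begin{aligned}\dot f_i&\le-(y_i-\psi g_i)+\sum_jB_{ij}(r_j-\psi\nabla r_j)-\kappa+\gamma\psi g_i-\Lambda\varphi_i\\&\le\sum_jB_{ij}(r_j-\psi\nabla r_j)-(1+\Lambda)\varphi_i.\end{aligned}$$
The quantity $r_j-\psi\nabla r_j$ equals $f_j+\varphi_j$ if $j$ fires, and is nonpositive otherwise. Since $\varphi_j\le e\varphi_i$ for $j\to i$,
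$$\sum_jB_{ij}\varphi_j\le(\alpha+e\beta\Delta)\varphi_i=(1+\Lambda)\varphi_i.$$
Thus $\dot f_i\le\sum_jB_{ij}[f_j]_+$, and Lemma 2.1 proves the claim.

Now fix $T>0$. For a time $t\ge T$, apply the claim with $t_0=t-T$ and $\psi_0=K$. For $t<T$, apply it with $t_0=0$ and $\psi_0=0$. This is allowed because $y_i(0)=-h(0)<0$ when $\operatorname{dist}(i)\ge2$. A firing neuron has $g_i\le\theta$, so (6) gives, in both cases,

$$r_i(t)\le\theta\big(K\alpha n\,e^{-\delta T}+e^{\Lambda T+1-\operatorname{dist}(i)}\big).\tag{7}$$

Choose
$$\eta=\frac{\delta}{2\alpha n(\alpha+\beta\Delta)},\qquad T=\frac1\delta\log\frac{2K\alpha n}{\eta},\qquad \rho_0=\Lambda T+1+\log\frac2\eta.$$
If $\operatorname{dist}(j)\ge\rho_0$, then $r_j\le\theta\eta$ at all times by (7), and so $x_j\le\theta\eta$ by (5). If $\operatorname{dist}(i)\ge\rho_0+1$, this applies to $i$ and to all its in-neighbors. Hence
$$y_i\le(\alpha+\beta\Delta)\theta\eta-h_0=-h_0/2.$$
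Finally, $\rho_0+1\le C_0\Delta\log(nK)$ because $\Delta\le n$.

(b) Choose $t_0$ after which no in-neighbor of $U$ outside $U$ fires. These neurons then contribute nothing to $\dot y_i$ for $i\in U$. The computation above therefore applies to every $i\in U$, with $\varphi_i=0$, $\psi_0=K$ and sums restricted to $U$. It gives $r_i\le\theta\psi\to0$. By (5), $x$ tends to zero on $U$ and on its in-neighbors. Hence $\limsup y_i\le-h_0$ for $i\in U$. ∎

## 4 Uniform covers and nerve theorems

### 4.1 Uniform covers and plurality walks

The following construction formalizes the practice in [1] of inserting one directional graph along every edge of a nerve.

**Definition 4.1 (uniform cover).** Let $\mathcal N$ be an oriented graph, let $H$ be a graph, and let $F,F^-\subseteq V_H\times V_H$ with $F\ne\emptyset$. The graph $\mathcal N[H,F,F^-]$ has a copy $\nu_v=\{v\}\times V_H$ of $H$ for each vertex $v$ of $\mathcal N$. For each edge $u\to v$ of $\mathcal N$ it also has the edges
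$$(u,a)\to(v,b)\ \text{ for }(a,b)\in F,\qquad (v,a)\to(u,b)\ \text{ for }(a,b)\in F^-.$$
When $F^-=\emptyset$ we write $\mathcal N[H,F]$ and call the links *feedforward*.

If $(a,b)\in F$, we call $a$ an *exit* and $b$ an *entry*. The *depth* of a vertex of $H$ is its distance in $H$ from the set of entries. The *depth of $(H,F)$* is the smallest depth of an exit.

If the graph built on a single edge $u\to v$ has direction $\nu_u\to\nu_v$, this construction gives a directional or weak cover with nerve $\mathcal N$. The two theorems of this section do not need directionality, so we call $\mathcal N$ the nerve in all cases.

**Definition 4.2 (plurality walk).** For $S\subseteq V_{\mathcal N}$, let $\operatorname{Out}(S)$ be the set of vertices receiving an edge from $S$. Let $P(S)$ consist of those vertices of $\operatorname{Out}(S)$ that receive the largest number of edges from $S$. The *plurality walk* from a nonempty set $S_0$ is given by $S_{k+1}=P(S_k)$. It is *non-overlapping* in either of the following cases.

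- *Terminating case.* $S_m\neq\emptyset$ consists of sinks, and $S_0,\operatorname{Out}(S_0),\dots,\operatorname{Out}(S_{m-1})$ are pairwise disjoint.
- *Periodic case.* $S_m=S_0$ for some $m\ge1$, and $\operatorname{Out}(S_0),\dots,\operatorname{Out}(S_{m-1})$ are pairwise disjoint.

In a graded nerve, every walk that starts within one level is non-overlapping and terminating.

**Example 4.3.** (a) In a rooted tree directed away from the root, the walk from the root visits whole generations. It ends at the deepest leaves and abandons all nearer sinks.

(b) Let $\mathcal N$ be the Hasse diagram of a finite distributive lattice. Its vertices are the order ideals $I$ of a poset, and an edge adds one element. Start from $\{I\}$, and let $X$ be the set of minimal elements outside $I$. Then
$$S_k=\{I\cup Y:\ Y\subseteq X,\ |Y|=k\}\qquad(0\le k\le|X|).$$
This is clear for $k\le1$. For $1\le k<|X|$, each $I\cup Y$ with $Y\subseteq X$ and $|Y|=k+1$ receives $k+1$ edges from $S_k$, while any other ideal receives at most one. So the walk sweeps out a cube, contracts to the single vertex $I\cup X$, and starts again. This is the greedy decomposition familiar from the Cartier–Foata normal form [13] and from normal cube paths [14].

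(c) In particular, let $\Gamma_m^d$ be the *grid* on $\{0,\dots,m\}^d$, whose edges increase one coordinate by 1. The walk from the origin visits exactly the vertices whose coordinates differ pairwise by at most 1. For $d=2$ it is the hopscotch
$$\{(0,0)\},\ \{(1,0),(0,1)\},\ \{(1,1)\},\ \{(2,1),(1,2)\},\ \dots$$

### 4.2 Nerve theorems

**Theorem 4.4 (plurality).** *There is a constant $C=C(\varepsilon,\delta)$ with the following property. Let $G=\mathcal N[H,F]$ have $n$ neurons. Suppose that $H$ has in-degree at most $\Delta$, where $1\le\Delta\le n$, and that $(H,F)$ has depth at least $\rho=C\Delta\log n$. Let $(S_k)$ be a non-overlapping plurality walk, with union $S$. Suppose that $x(0)$ is ignited, is supported on $\pi^{-1}(S_0)$, and is the same in all components of $S_0$. Then:*

1. *For each $k$, all components of $S_k$ have the same trajectory.*
2. *If $v\notin S$, every neuron of depth at least $\rho$ in $\nu_v$ is silent. In particular, its exits are silent.*
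3. *If $v\notin S\cup\operatorname{Out}(S)$, all of $\nu_v$ is silent.*

When $S_0$ is a single vertex, the initial state is any ignited state in that component. A majority of one edge is enough to block a rival, however large the degrees of $\mathcal N$ are.

On grids we can drop the depth condition and admit back edges. For an integer $s\ge0$, let
$$\Sigma_s=\{v\in\Gamma_m^d:\ |v_1-v_2|\le s\}.$$

**Theorem 4.5 (grid nerve).** *There is a constant $C=C(\varepsilon,\delta)$ with the following property. Let $d\ge2$, and let $G=\Gamma_m^d[H,F,F^-]$ have $n$ neurons and in-degree at most $\Delta$, where $1\le\Delta\le n$. If $x(0)$ is ignited and supported on $\pi^{-1}(\Sigma_s)$, then every neuron at distance at least $C\Delta\log n$ from $\pi^{-1}(\Sigma_{s+1})$ is silent.*

The same holds for any other pair of coordinates. For $d=2$, the set $\Sigma_0$ is the diagonal and $\Sigma_1$ is the hopscotch. Consider, for example, the weak covers by 5-cliques and by 5-stars from [1], placed on $\Gamma_m^2$. Ignited activity that starts on the diagonal stays forever within $O(\log m)$ of it.

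### 4.3 Proofs of nerve theorems

In both proofs we find a dominated set and apply Theorem 3.2. For the plurality theorem, the gap comes directly from counting edges. On the grid, back edges allow activity to move sideways, and the gap has to be extracted from the dynamics.

*Proof of Theorem 4.4.* Delete from $\mathcal N$ every edge whose tail lies outside $S$, and let $G'$ be the resulting network. The weight matrices of $G$ and $G'$ differ only in the columns of exits of components outside $S$. Hence $x(0)$ is also ignited for $G'$. We prove the three assertions for the solution in $G'$. Those exits are then identically zero, so the same function solves the equations of $G$, with the same $y$.

The walk is non-overlapping, so a vertex of $\operatorname{Out}(S)$ receives edges from just one set $S_k$. Every vertex of $S_{k+1}$ receives the same number $D_k$ of them. In the terminating case, $S_0$ receives none. Thus the subspace on which the components of each $S_k$ agree is invariant for $G'$. (It is a synchrony subspace in the sense of [15].) This proves assertion 1.

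Write $x^v,y^v$ for the restrictions to $\nu_v$, and $B_H$ for the matrix $B$ of $H$. If $v\notin S\cup\operatorname{Out}(S)$, then $y^v=B_Hx^v-h\mathbf 1$. Since $h>0$ and $x^v(0)=0$, uniqueness gives $x^v\equiv0$. This proves assertion 3.

Now let $v\notin S$ receive $D\ge1$ edges from $S_k$, and choose $w=w(v)\in S_{k+1}$. With $\lambda=1-1/n$ we have $D\le D_k-1\le\lambda D_k$. Let $I(t)\ge0$ be the input vector sent along one link by a component of $S_k$. Then
$$y^v=B_Hx^v+DI-h\mathbf 1,\qquad y^w=B_Hx^w+D_kI-h\mathbf 1.$$
Put $f=x^v-\lambda x^w$. Since $h\ge0$, we have $y^v-\lambda y^w\le B_Hf$, and so
$$\dot f\le-f+[y^v-\lambda y^w]_+\le-f+B_H[f]_+.$$
As $f(0)\le0$, Lemma 2.1 gives $f\le0$. It follows that $y^v\le y^w$ and $y^v\le\lambda y^w$. Together these imply $[y^v]_+\le n(y^w-y^v)$.

Let $U=\pi^{-1}(\operatorname{Out}(S)\setminus S)$ and $(v,a)^*=(w(v),a)$. The graph $G'|_U$ is a disjoint union of copies of $H$, so $U$ is $n$-dominated. All edges into $U$ end at entries, so $\operatorname{dist}(v,a)$ is at least the depth of $a$. Theorem 3.2(a) gives assertion 2 with $C=2C_0$. ∎

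For later use, note that every neuron declared silent here satisfies $y_i\le-h_0/2$ at all times.

We turn to the grid, and assume the hypotheses of Theorem 4.5 for the rest of this section. Label the neuron $(v,a)$ by $(p,q)$, where
$$p=v_1-v_2,\qquad q=(v_1+v_2,v_3,\dots,v_d,a).$$
We call any pair $(p,q)$ with $p\in\mathbb Z$ a *point*, and extend $x$ and $r$ by zero to points that are not neurons. Two properties of the grid will be used.

First, if $(p,q)$ is a neuron, $|p'|\le|p|$ and $p'\equiv p\pmod2$, then $(p',q)$ is a neuron.

Second, there are sets $Q_0(q)$ and $Q_1(q)$, independent of $p$, such that for each neuron $(p,q)$ and each vector $z$ extended by zero,

$$(Bz)(p,q)=\alpha z(p,q)+\beta\sum_{q'\in Q_0(q)}z(p,q')+\beta\sum_{q'\in Q_1(q)}\big(z(p-1,q')+z(p+1,q')\big).\tag{8}$$

The last sum accounts for the forward and backward links in the first two directions. Write $\operatorname{In}(i)$ for the set of points appearing in the two sums when $i=(p,q)$. At most $\Delta$ of them are neurons.

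The first step is a discrete version of the method of moving planes [16].

**Lemma 4.6 (reflection).** *Let $p_0\ge s$ be an integer, and let $(p,q)$ be a neuron with $p>p_0$. Then $(2p_0-p,q)$ is a neuron, and at all times*
$$x(p,q)\le x(2p_0-p,q),\qquad y(p,q)\le y(2p_0-p,q).$$

*Proof.* The mirror image is a neuron because $|2p_0-p|\le p$. For neurons with $p>p_0$, put $f(p,q)=x(p,q)-x(2p_0-p,q)$. Initially $f\le0$.

By (8), the difference $y(p,q)-y(2p_0-p,q)$ is a nonnegative combination of terms $x(p',q')-x(2p_0-p',q')$ with $p'\ge p_0$. Such a term vanishes if $p'=p_0$, is nonpositive if $(p',q')$ is not a neuron, and equals $f(p',q')$ otherwise. Since
$$\dot f(p,q)\le-f(p,q)+[y(p,q)-y(2p_0-p,q)]_+,$$
Lemma 2.1 gives $f\le0$. The inequality for $y$ follows from the same expansion. ∎

For a point $j=(p,q)$ with $p\ge s+1$, put
$$j^*=(p-2,q),\qquad \nabla z_j=z_{j^*}-z_j,\qquad \bar p_j=p-s-1\ge0.$$
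We have $\nabla x_j\ge0$ and $\nabla r_j\ge0$. For neurons this is Lemma 4.6 with $p_0=p-1$, and for other points it is trivial.

Let $U$ be the set of neurons with $p\ge s+2$. For $i\in U$, all points of $\operatorname{In}(i)$ have $p\ge s+1$, and (8) gives

$$g_i:=y_{i^*}-y_i=\alpha\nabla x_i+\beta\sum_{j\in\operatorname{In}(i)}\nabla x_j\ge0.\tag{9}$$

Moreover, for $z=x$ or $z=r$,

$$\bar p_i\sum_{j\in\operatorname{In}(i)}z_j\le\sum_{j\in\operatorname{In}(i)}\big(\bar p_jz_j+\nabla z_j\big).\tag{10}$$

Indeed, each pair $j_\pm=(p\pm1,q')$ in (8) satisfies
$$\bar p_i(z_{j_-}+z_{j_+})=\bar p_{j_-}z_{j_-}+\bar p_{j_+}z_{j_+}+\nabla z_{j_+},$$
and the remaining terms $\nabla z_j$ are nonnegative.

The next lemma says that the profile across the grid cannot become flat. By (10), each step along an edge costs at most 1 in the constant $K$ below. Inhibition reduces that constant by a fixed factor in time $O(\log n)$, during which only $O(\Delta\log n)$ steps matter.

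**Lemma 4.7 (steepness).** *There is $K$ with $1\le K\le C\Delta\log n$ such that $\bar p_iy_i\le Kg_i$ for all $i\in U$ and $t\ge0$.*

*Proof.* Put
$$\Lambda=\delta+e\beta\Delta,\qquad T=\delta^{-1}\log(4\alpha n),\qquad \xi=h_0/(\alpha+\beta\Delta).$$
Let $J$ be the least positive integer with $n\theta e^{\Lambda T-J}\le\xi$, and let $K=2J+1$. Then $K\le C\Delta\log n$. In this proof $j$ ranges over points with $p\ge s+1$, and $\mathbf 1_U$ is the indicator of $U$.

*Step 1: improving the constant.* Suppose that $\bar p_iy_i\le\psi_0g_i$ on $U$ at some time $t_0$, where $\psi_0\ge0$. Put
$$\psi(t)=\psi_0\exp\Big(-\int_{t_0}^t\gamma\Big),\qquad\varphi_k(t)=n\theta e^{\Lambda(t-t_0)-k}.$$
We claim that for all integers $k\ge0$ and all $t\ge t_0$,

$$\bar p_jr_j\le(\psi+k)\nabla r_j+\varphi_k\mathbf 1_U(j).\tag{11}$$

The left side vanishes unless $j$ is a firing neuron of $U$. The case $k=0$ holds because $\bar p_jr_j\le n\theta$.

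Assume (11) for $k-1$. Fix $i\in U$, and let $f=\bar p_iy_i-(\psi+k)g_i-\varphi_k$. Then $f(t_0)\le0$. At a time when $f>0$, both $i$ and $i^*$ fire, so
$$\dot y_i=\delta y_i+\beta\sum_{j\in\operatorname{In}(i)}r_j-\kappa,\qquad \dot g_i=\delta g_i+\beta\sum_{j\in\operatorname{In}(i)}\nabla r_j.$$
At such a time we also have $\gamma\psi g_i\le\gamma\bar p_iM=\bar p_i\kappa$. Using (10) and then the induction hypothesis,
$$\begin{aligned}\dot f&\le\delta(f+\varphi_k)+\beta\sum_{j\in\operatorname{In}(i)}\big(\bar p_jr_j-(\psi+k-1)\nabla r_j\big)-\Lambda\varphi_k\\&\le\delta f+(\delta+e\beta\Delta-\Lambda)\varphi_k=\delta f.\end{aligned}$$
Lemma 2.1 gives $f\le0$. When $i$ fires, this is (11).

*Step 2: removing the error term.* Suppose that throughout $[0,t]$,

$$\bar p_jr_j\le2J\nabla r_j+\xi\mathbf 1_U(j).\tag{12}$$

Since $x_j(0)=0$ and $\nabla x_j(0)\ge0$, formula (5) shows that $x(t)$ satisfies the same inequality. By (9) and (10), for $i\in U$ at time $t$,
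$$\bar p_i(Bx)_i\le(2J+1)g_i+(\alpha+\beta\Delta)\xi=Kg_i+h_0.$$
But $\bar p_ih\ge h_0$. Subtracting gives $\bar p_iy_i\le Kg_i$ at time $t$.

*Step 3: induction over time.* It remains to prove (12) for all times. At time 0 we have $y_i=-h<0$ on $U$. Step 1, with $t_0=0$, $\psi_0=0$ and $k=J$, gives (12) on $[0,T]$.

Suppose that (12) holds on $[0,t_1]$ with $t_1\ge T$, and let $t\in[t_1,t_1+T]$. By Step 2, we may apply Step 1 with $t_0=t-T$ and $\psi_0=K$. Inequality (6) gives $\psi(t)\le K/4\le J$. So (11), with $k=J$, gives (12) at time $t$. ∎

*Proof of Theorem 4.5.* The map $i\mapsto i^*$ is injective on $U$ and preserves edges. Since $\bar p_i\ge1$ and $g_i\ge0$ on $U$, Lemma 4.7 gives $r_i\le Kg_i$. Thus $U$ is $K$-dominated, with $\log(nK)\le C\log n$.

An edge changes $p$ by at most 1. Hence, for $i\in U$, the distance from $V_G\setminus U$ equals the distance from $\pi^{-1}(\Sigma_{s+1})$. Theorem 3.2(a) now proves the assertion for $p\ge s+2$. Exchanging the first two coordinates proves it for $p\le-s-2$. ∎

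## 5 Some extensions and applications

### 5.1 Completing the walk

We now give conditions under which the activity must move on. The next lemma monitors the difference between a dominating and a dominated neuron, an idea used for acyclic graphs in [8].

**Lemma 5.1 (targets).** *Consider an ignited solution and a nonempty set $\omega$ of neurons. Suppose that no in-neighbor of $\omega$ outside $\omega$ fires at times $t\ge t_0$. Suppose also that there is a neuron $b\notin\omega$ such that, at each time $t\ge t_0$, the maximum of $y$ over $\omega$ is attained at some $j$ with*

$$r_j+\sum_{i\to j}r_i\le\sum_{i\to b}r_i.\tag{13}$$

*Then every neuron of $\omega$ stops firing. Condition (13) holds whenever $b$ is a target of $\omega$.*

*Proof.* Let $\mu=\max_{j\in\omega}y_j$. For $t\ge t_0$ and $j\in\omega$ we have $\dot y_j\le-y_j+\sum_{i\in\omega}B_{ji}[y_i]_+$. So if $\mu\le0$ at some time $t\ge t_0$, then Lemma 2.1 shows that it stays nonpositive.

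Otherwise $\mu>0$ for all $t\ge t_0$. By (4) and (13), almost everywhere,
$$\dot\mu\le-\varepsilon\mu+\beta\sum_{i\to b}r_i-\kappa,\qquad \dot y_b\ge\beta\sum_{i\to b}r_i-\kappa.$$
Thus the bounded function $y_b-\mu$ has derivative at least $\varepsilon\mu$, and $\mu$ is integrable. By (5), $x$ tends to zero on $\omega$ and on its in-neighbors. Then $\limsup\mu\le-h_0$, a contradiction.

The last assertion holds because all firing in-neighbors of $j$ lie in $\omega\setminus\{j\}$. ∎

**Definition 5.2 (cascade).** The pair $(H,F)$ is a *cascade* if $V_H$ has an ordered partition into blocks $\omega_1,\dots,\omega_L$ such that:

1. no edge of $H$ goes from a later block to an earlier one;
2. each block $\omega$ has a target in $H$, or satisfies $\omega\times\{b\}\subseteq F$ for some $b$.

The graphs on the blocks are arbitrary. Any acyclic $H$ whose sinks are exits gives a cascade.

For a cascade, $\mathcal N[H,F]$ has a directional cover with nerve $\mathcal N$. Indeed, given $u\to v$ and a set $\sigma\subseteq\nu_u\cup\nu_v$ meeting $\nu_u$, consider the first block of $\nu_u$ that meets $\sigma$. Its target dominates any neuron of $\sigma$ in that block.

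**Theorem 5.3 (traversal).** *In the setting of Theorem 4.4, suppose that $(H,F)$ is a cascade and that the walk terminates at $S_m$. Then $S_1,\dots,S_m$ begin to fire in this order, and every neuron outside $\pi^{-1}(S_m)$ stops firing.*

*Moreover, the following hold for all nonnegative initial states sufficiently close to $x(0)$, with no assumption of symmetry or support. The neurons declared silent in Theorem 4.4 never fire, every component of $S_1,\dots,S_m$ fires, and every neuron outside $\pi^{-1}(S_m)$ stops firing.*

*Proof.* We work in the graph $G'$ from the proof of Theorem 4.4. Let $k<m$, and suppose the components of the earlier sets stop firing. Some $u\in S_k$ has an out-neighbor, so each block of $\nu_u$ has a target. Lemma 5.1, applied to these blocks in order, shows that $\nu_u$ stops firing. By synchrony, so do all components of $S_k$, including those that are sinks of $\mathcal N$. By induction this covers $S_0,\dots,S_{m-1}$. Theorem 3.2(b) then covers $\operatorname{Out}(S)\setminus S$, and the other components outside $S$ are silent.

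For $k\ge1$, let $t_k$ be the infimum of the times at which a neuron over $S_k$ fires. Some neuron is always firing, so $t_m<\infty$. Up to time $t_k$, the components of $S_{k+1}$ receive no input and have $y=-h\mathbf 1<0$. Hence $t_1<\dots<t_m$.

For the last part we return to $G$. Let $Z=V_G\setminus\pi^{-1}(S_m)$. No edge enters $Z$ from outside, because $S_m$ consists of sinks. Choose $t_*>0$ by which all components of $S_1,\dots,S_m$ have fired, and at which
$$\max_{i\in Z}x_i<\frac{h_0}{\alpha+\beta n},\qquad h>h_0.$$
These strict inequalities and these firings persist for nearby initial states. So does $y_i<0$ on $[0,t_*]$ for the silent neurons, since they had $y_i\le-h_0/2$. After $t_*$ the perturbed solution keeps $h\ge h_0$, by the proof of Lemma 2.3. As long as the displayed bound on $Z$ holds, no neuron of $Z$ fires and their rates decay. So that bound holds forever. ∎

The fixed point theorem of [1] allows any nonempty set of sinks of an acyclic nerve. Theorem 5.3 singles out the set $S_m$, which depends only on the nerve and the starting set.

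### 5.2 Traversal beyond the splitting condition

**Definition 5.4 (minority feedback).** The triple $(H,F,F^-)$ has *minority feedback* if $(H,F)$ is a cascade with $L\ge2$ blocks and:

1. $H|_{\omega_1}$ has uniform in-degree, as do cliques and 5-stars;
2. $F=\omega_L\times(\omega_1\cup\{b\})$, where $b$ is a target of $\omega_1$ in $H$;
3. $F^-\subseteq\omega_1\times\omega_L$, and each vertex of $\omega_L$ occurs in at most $|\omega_1|/2$ pairs of $F^-$.

The graph on an edge $u\to v$ is still directional. In the argument after Definition 5.2, the neuron $(v,b)$ serves for the last block. If $F^-\ne\emptyset$, the resulting cover on a grid violates the splitting condition at every fork.

**Theorem 5.5 (hopscotch with feedback).** *Let $G=\Gamma_m^2[H,F,F^-]$, where $(H,F,F^-)$ has minority feedback and any depth. Let $x(0)$ be ignited and supported on $\nu_{(0,0)}$. Then the sets $S_1,\dots,S_{2m}$ of the hopscotch begin to fire in this order, and every neuron outside $\nu_{(m,m)}$ stops firing. Throughout, the activity is confined as in Theorem 4.5 with $s=0$.*

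*Proof.* The solution is symmetric under $p\mapsto-p$. By Lemma 4.6, $y(p,q)$ is therefore nonincreasing in $|p|$ for each $q$. In every component other than $\nu_{(0,0)}$, the neurons of $\omega_1$ start at zero, have equal in-degrees and receive the same outside input. Hence they have the same trajectory.

Call $v_1+v_2$ the level of $v$. For $0\le\ell<2m$, let $X_\ell$ be the union of the last blocks on level $\ell$ and the first blocks on level $\ell+1$. We claim that $X_\ell$ stops firing once its outside in-neighbors have stopped.

Let $p_0\in\{0,1\}$ have the parity of $\ell$, and let $p_1=1-p_0$. Let $E(p)$ be the sum of $r$ over the last block at position $p$ on level $\ell$. Let $I(p)$ be the sum of $r$ over the first block at position $p$ on level $\ell+1$. The copy of $b$ at position $p_1$ on level $\ell+1$ satisfies
$$\sum_{i\to b}r_i\ge E(p_1-1)+E(p_1+1)+I(p_1).$$
The maximum of $y$ over $X_\ell$ is attained at a neuron $j$ in the first block at $p_1$ or in the last block at $p_0$. In the first case, (13) is immediate. In the second case, minority feedback and monotonicity give
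$$r_j+\sum_{i\to j}r_i\le E(p_0)+\tfrac12\big(I(p_0-1)+I(p_0+1)\big)\le E(p_0)+I(p_1),$$
so (13) holds again. Lemma 5.1 proves the claim.

Now proceed level by level. On level $\ell$, the blocks that lie in neither $X_{\ell-1}$ nor $X_\ell$ have targets in their own components. They stop firing in order, by Lemma 5.1, and then $X_\ell$ stops. This covers every neuron outside $\nu_{(m,m)}$, so that component must fire.

As in Theorem 5.3, the first firing times of levels $1,\dots,2m$ are then finite and strictly increasing. By monotonicity in $|p|$, whenever a neuron on level $\ell$ fires, so does its copy in each component of $S_\ell$. ∎

### 5.3 The logarithm is necessary

**Proposition 5.6 (sharpness).** *There is $c>0$ such that the following holds for all large integers $N$ and all $1\le L\le N$. Let $H$ be the path $1\to\dots\to L$, and let $F=\{(L,1)\}$. There are a graded nerve on $N^2+2$ vertices, a non-overlapping plurality walk, an initial state as in Theorem 4.4, and a vertex $v$ outside the walk, such that $(v,j)$ fires for every $j\le\min\{L,c\log N\}$.*

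Here $\Delta=1$ and $\log n\le4\log N$. Taking $L=\lfloor c\log N\rfloor$ shows that a depth of order $\log n$ is needed to silence the exits. Taking $L=N$ shows that, even in deep components, the radius $\rho$ must have order $\log n$.

*Proof.* The nerve consists of a set $S_0$ of $N^2$ sources and two further vertices $w$ and $v$. They receive edges from $2N$ and $N$ sources respectively, so $S_1=\{w\}$. Start the last neuron of each source component at
$$\zeta=\frac{\theta}{\alpha N^2-\delta}\le\frac\theta{N^2},$$
and all other neurons at zero. Then $h(0)=\delta\zeta\ge h_0$. The seeded neurons have $r_i(0)=\zeta$, so $\kappa(0)\ge\delta\zeta$, and the state is ignited.

The other neurons of the source components are silent. The seeded ones share a rate $u(t)$ with $\zeta e^{-t}\le u\le\zeta e^{\delta t}$. Let $X$ and $R$ be the sums of $x$ and of $r$ over $\nu_v\cup\nu_w$. Then $\dot X=R-X$ and $R\le(\alpha+\beta)X+3N\beta u$. Hence
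$$X\le3N\zeta e^{(\delta+\beta)t},\qquad R\le9\alpha\theta e^{(\delta+\beta)t}/N.$$
As long as $9\alpha^2e^{(\delta+\beta)t}<N$, we have $R<\theta/\alpha$. The seeded neurons must then be firing, and so $h<\alpha u\le\alpha\zeta e^{\delta t}$.

Put $z_j=e^tx_{(v,j)}$ and $z_0=Ne^tu\ge N\zeta$. On this time interval, $\dot z_j\ge\beta z_{j-1}-\alpha\zeta e^{\alpha t}$. Since $\beta<\alpha$, induction gives
$$z_j(t)\ge\zeta\Big(N\frac{(\beta t)^j}{j!}-je^{\alpha t}\Big).$$
Take $t=j/\beta$. If $j\le c\log N$, with $c$ small and $N$ large, this time lies in the interval and $z_j(t)\ge\zeta(N-je^{\alpha j/\beta})>0$. So $(v,j)$ has fired. ∎

## 6 Conclusion

For uniform covers with deep components and feedforward links, a non-overlapping plurality walk determines which components can transmit ignited activity started in its first set. On a square grid, the hopscotch confines activity started on the diagonal even in the presence of arbitrary feedback. In both cases the route is independent of the parameters and of the wiring inside the components. Both theorems come from the exclusion principle of Section 3, which holds for every CTLN.

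Several questions remain open. We do not know whether the logarithm in Theorem 4.5 can be replaced by a constant when the components have bounded size. For the particular 5-clique and 5-star links of [1] we have proved confinement, but not traversal. Finally, when a plurality walk overlaps itself, residual activity from earlier visits can break ties. A nerve theorem for such walks would have to keep track of this memory.

## References

1. D. Egas Santander, S. Ebli, A. Patania, N. Sanderson, F. Burtscher, K. Morrison, C. Curto. Nerve theorems for fixed points of neural networks. In *Research in Computational Topology 2*, Springer, 2022. arXiv:2102.11437.
2. K. Morrison, A. Degeratu, V. Itskov, C. Curto. Diversity of emergent dynamics in competitive threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 23 (2024).
3. C. Curto, J. Geneson, K. Morrison. Fixed points of competitive threshold-linear networks. *Neural Comput.* 31 (2019).
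4. C. Parmelee, J. Londono Alvarez, C. Curto, K. Morrison. Sequential attractors in combinatorial threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 21 (2022).
5. C. Curto. On graphical domination for threshold-linear networks with recurrent excitation and global inhibition. Preprint, 2025.
6. R. Hahnloser, H. S. Seung, J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Comput.* 15 (2003).
7. A. Bel, R. Cobiaga, W. Reartes, H. G. Rotstein. Periodic solutions in threshold-linear networks and their entrainment. *SIAM J. Appl. Dyn. Syst.* 20 (2021).
8. C. Lienkaemper. *Combinatorial geometry of neural codes, neural data analysis, and neural networks.* PhD thesis, Pennsylvania State University, 2022, Chapters 9–10. arXiv:2209.07583.
9. C. Papadimitriou, S. Vempala, D. Mitropolsky, M. Collins, W. Maass. Brain computation by assemblies of neurons. *Proc. Natl. Acad. Sci. USA* 117 (2020).
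10. M. Reid, S. Vempala. The $k$-cap process on geometric random graphs. *Conference on Learning Theory*, 2023. arXiv:2203.12680.
11. K. D. Miller, F. Fumarola. Mathematical equivalence of two common forms of firing rate models of neural networks. *Neural Comput.* 24 (2012).
12. H. L. Smith. *Monotone Dynamical Systems.* American Mathematical Society, 1995.
13. P. Cartier, D. Foata. *Problèmes combinatoires de commutation et réarrangements.* Lecture Notes in Math. 85, Springer, 1969.
14. G. Niblo, L. Reeves. The geometry of cube complexes and the complexity of their fundamental groups. *Topology* 37 (1998).
15. I. Stewart, M. Golubitsky, M. Pivato. Symmetry groupoids and patterns of synchrony in coupled cell networks. *SIAM J. Appl. Dyn. Syst.* 2 (2003).
16. B. Gidas, W.-M. Ni, L. Nirenberg. Symmetry and related properties via the maximum principle. *Comm. Math. Phys.* 68 (1979).
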